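# Rate-Optimal Regret in Polynomial Time for Adversarial MDPs with Linear Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based reinforcement learning with linear features rests on one natural assumption: the action-value function of every policy is linear. Efficient algorithms with rate-optimal regret have so far needed more, namely linear transitions, deterministic transitions, or a simulator. We show that none of these is necessary. Under linear $Q^\pi$-realizability alone, we give a polynomial-time algorithm whose regret over $K$ episodes is $\widetilde O(\mathrm{poly}(d,H,B)\sqrt K)$ with high probability, where $d$ is the dimension, $H$ the horizon, and $B$ a bound on the parameter norms. The losses may be chosen by an adaptive adversary, and the agent observes only the total loss of each episode.

## 1 Introduction

Policy iteration and policy optimization improve a policy by fitting its action-value function. With linear features, this fit is well specified when the action values of all policies are linear. The condition is called linear $Q^\pi$-realizability (Du et al., 2020; Lattimore et al., 2020). Most regret guarantees instead use the more restrictive linear Markov Decision Process (MDP) model (Jin et al., 2020), in which the transitions themselves are linear.

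In linear MDPs, the optimal $\sqrt K$ rate is attainable efficiently. Sherman et al. (2024) obtained it by policy optimization, for stochastic losses and for adversarial losses with full information. Cassel and Rosenberg (2024) simplified and sharpened that result by contracting the features. Liu et al. (2026) and Kulkarni et al. (2026) recently settled adversarial losses with bandit feedback.

Much less is known under linear $Q^\pi$-realizability. For a fixed loss, Weisz et al. (2023) proved that polynomially many episodes suffice and left polynomial running time open. For adversarial losses, the algorithms of Luo et al. (2021) and Dai et al. (2023) need a simulator.

In this paper we give a polynomial-time, simulator-free algorithm with $\widetilde O(\mathrm{poly}(d,H,B)\sqrt K)$ regret under linear $Q^\pi$-realizability. The guarantee covers:

1. Adversarial losses chosen adaptively, with only the total loss of each episode revealed. This includes per-step bandit feedback and full information.
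2. Stochastic losses. Here it yields an $\epsilon$-optimal mixture policy from $\widetilde O(\mathrm{poly}(d,H,B)/\epsilon^2)$ episodes in polynomial time.

The regret is independent of the number of states and polylogarithmic in the number of actions. The rate $\sqrt K$ is optimal already for two-armed bandits. The polynomial factor has a very large degree, so the result establishes what is possible and is not a practical method.

### 1.1 Related work

**Linear $Q^\pi$-realizability.** Efficient algorithms are known with resets (Yin et al., 2022), with a cost-sensitive classification oracle (Mhammedi, 2024), and for deterministic transitions (Ke et al., 2026). The last work obtains $\sqrt K$ regret for stochastic losses. Our Lemma 1 is a version of the admissibility lemma of Weisz et al. (2023).

**Adversarial losses with linear features.** With a simulator, Luo et al. (2021) obtained $K^{2/3}$ regret for linear action values, and Dai et al. (2023) obtained $\sqrt K$. For linear MDPs without a simulator, Liu et al. (2024) gave an inefficient $\sqrt K$ algorithm and an efficient $K^{3/4}$ algorithm. The two 2026 papers cited above closed this gap. Liu et al. (2026) also treat aggregate feedback.

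**Other linear models.** Learning is computationally hard if only the optimal value functions are linear (Kane et al., 2022). Fan (2026) gives an efficient algorithm under linear Bellman completeness, which our assumption does not imply.

**Techniques we build on.** We adapt the feature contraction of Cassel and Rosenberg (2024). Predicting past actions from a state was used for exploration by Mhammedi et al. (2023). Our predictor is a defensive forecaster (Vovk et al., 2005), implemented through expected variational inequalities as in Farina and Perdomo (2026). Our way of using an approximate planner in gradient descent follows Kakade et al. (2009) and Garber (2017). Exploring a policy in inverse proportion to its gap appears in Agarwal et al. (2014). Paying for estimation error with negative regret appears in Agarwal et al. (2017) and Lee et al. (2020).

## 2 Problem setup

**Episodic MDP.** The state space $\mathcal X$ is finite, of arbitrary size, and divided into layers $\mathcal X_1,\dots,\mathcal X_H$. The action set $\mathcal A$ is finite. The initial distribution and the transition kernel $P$ are fixed and unknown.

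**Policy and value.** Policies may be randomized and history dependent, so mixtures are allowed. Every policy has the same state-action marginals as some Markov policy. We write $\mathbb E^\pi$ for expectation under $\pi$, and $\mathbb E^\pi\sum f$ for $\mathbb E^\pi\sum_h f(x_h,a_h)$.

**Linear action values.** A known feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$. Fix $B\ge1$. A loss $\ell:\mathcal X\times\mathcal A\to[0,1]$ is *realizable* if, for every Markov $\pi$ and every $h$, some $\theta$ with $\|\theta\|_2\le B$ satisfies
$$Q_h^{\ell,\pi}(x,a):=\mathbb E^\pi\Big[\sum_{t\ge h}\ell(x_t,a_t)\,\Big|\,x_h=x,a_h=a\Big]=\phi(x,a)^\top\theta\quad\text{on }\mathcal X_h\times\mathcal A.$$

**Interaction protocol and regret.** In episode $k$, the adversary picks a realizable loss $\ell^k$ and the agent picks a policy $\pi^k$, both as functions of the past. The agent runs $\pi^k$ with fresh randomness. It sees the trajectory and one number $F^k\in[0,H]$. Given the past, the agent's randomness and the trajectory, $F^k$ has mean $\sum_h\ell^k(x_h,a_h)$. With $V^{k,\pi}=\mathbb E^\pi\sum\ell^k$,
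$$\mathrm{Regret}=\sum_{k=1}^KV^{k,\pi^k}-\min_\pi\sum_{k=1}^KV^{k,\pi}.$$

**Notation.** Let $\delta\in(0,1/2)$ and $\iota=\log(K|\mathcal A|/\delta)$. Let $M$ be the smallest even integer above $C_0d^2H^2B\iota$, where $C_0$ is a sufficiently large absolute constant. We use $M$ to absorb constants and factors of $d,H,B,\iota$. We assume $K\ge M^{480}$, since otherwise Theorem 2 follows from $\mathrm{Regret}\le HK$. Put $\tau=K^{-2}$ and $\lambda=K^{-12H-14}$.

## 3 The role of idle states

In a linear MDP, every function of a future state has a linear conditional expectation, so any exploration bonus can be propagated by regression. In our setting this fails at states where the choice of action does not affect values. The probability of entering such a state need not be linear. The next lemma, proved in Appendix A, isolates these states.

**Lemma 1.** *The states can be divided into* live *and* idle *states, depending only on $P,\phi,B,K$, so that the following holds for every Markov $\pi$ and layer $t$. Consider either of these functions on $\mathcal X_t\times\mathcal A$:*

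- *$Q_t^{\ell,\pi}$, for a realizable $\ell$;*
- *$\mathbb E^\pi[f(x_h)\mid x_t=\cdot,a_t=\cdot]$, for $h>t$ and $f:\mathcal X_h\to[-1,1]$ vanishing on idle states.*

*The function equals $\phi^\top\theta$ for some $\theta$ with $\|\theta\|_2\le K^{6H+1}$. At each idle state it varies by at most $K^{-5}$ across actions.*

Fix a deterministic Markov *default policy* $\pi_0$. For $x\in\mathcal X_h$, let $\Delta(x,a)\in\mathbb R^{dH}$ have $h$-th block $\phi(x,a)-\phi(x,\pi_0(x))$ and all other blocks zero. Let $z(\pi)=\mathbb E^\pi\sum\Delta$.

Apply Lemma 1 to $\pi_0$ and stack the parameters. This gives a vector $w^k$ for each loss $\ell^k$. By scaling, it also gives a vector $Tf$ for each $f:\mathcal X_h\to\mathbb R$ that vanishes on idle states. Blocks $h,\dots,H$ of $Tf$ are zero. The performance difference identity gives, for all $\pi$,
$$V^{k,\pi}-V^{k,\pi_0}=\langle z(\pi),w^k\rangle,\qquad \mathbb E^\pi f(x_h)-\mathbb E^{\pi_0}f(x_h)=\langle z(\pi),Tf\rangle.\tag{1}$$
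Also $\|w^k\|_2\le B\sqrt H$, $|\Delta^\top w^k|\le H$, and $|\Delta^\top Tf|\le2\|f\|_\infty$.

Call $w$ *admissible* if $\sqrt\lambda\|w\|_2\le\tau$ and $|\Delta(x,a)^\top w|\le\tau$ at all idle states. Any linear combination of the $w^k$ and of vectors $Tf$ with $\|f\|_\infty\le1$ is admissible if its coefficients have total absolute value at most $K^3$. So is each of its blocks. Every vector that we call admissible below has this form.

The agent does not know which states are live. Thus it cannot evaluate the bonus it would like to use, which is uncertainty multiplied by the indicator $\mathbb 1_{\rm live}$.

## 4 Algorithm and main result

**Contraction.** Given a block-diagonal matrix $G\succ0$, write $|\Delta|=\|\Delta\|_{G^{-1}}$ for feature vectors and $|w|=\|w\|_G$ for parameter vectors. Unless stated otherwise, we work in blockwise coordinates in which $G=I$. The symbol $\|\cdot\|_2$ always refers to the original coordinates. For a level $\Gamma>0$, define
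$$\bar\Delta=\min\{1,\Gamma/|\Delta|\}\,\Delta,\qquad u(x,a)=|\bar\Delta(x,a)|.$$
In the *contracted run* of $\pi$, a proposed action is executed with probability $\min\{1,\Gamma/|\Delta|\}$. Otherwise the default action is executed. We write $\bar{\mathbb E}^\pi$ for this run, with $a_h$ denoting the proposal. Its feature vector is $\bar z(\pi)=\bar{\mathbb E}^\pi\sum\bar\Delta$. Define
$$U(\pi)=\mathbb E^\pi\sum u\mathbb 1_{\rm live},\qquad \bar U(\pi)=\bar{\mathbb E}^\pi\sum u\mathbb 1_{\rm live}.$$

**Credit.** The algorithm maintains a number $\mu>0$ and a cost $c:\mathcal X\times\mathcal A\to[0,\sqrt K]$ that vanishes at default actions and idle states. Let
$$C(\pi)=1+\mathbb E^\pi\sum c,\qquad \bar C(\pi)=1+\bar{\mathbb E}^\pi\sum c,\qquad \Phi(\pi)=\mu C(\pi).$$
The *credit* $\Phi(\pi)$ approximates an initial allowance plus the amount by which $\pi$ has been seen to fall behind the agent.

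Three subroutines are specified in Section 5. Explore builds $G$ and an exploration policy $\nu$. Plan$(r,\hat v)$ approximately minimizes $\mathbb E^\pi\sum(r+\Delta^\top\hat v)$, returning a policy $\hat\pi$, a gap function $\hat Q-\hat V\ge0$, and a value $\hat m$. Leader competes with the policies that $\nu$ covers well.

**Algorithm 1.** Set $\sigma=M^{31}\sqrt K$, $\kappa=M^{-2}$, $p=M^{-4}$. Start with $\mu=\sigma$, $c=0$, and a constant $\pi_0$. Repeat the following *epoch* until $K$ episodes have been played.

1. Obtain $(G,\nu)$ from Explore. Then play $\nu$ for $n=\lceil M^4\sqrt K\rceil$ episodes.
2. Begin a *stage*. Its data are the first $n$ trajectories of $\nu$ collected since Explore returned. Put $N=2n/p$. For $t=1,\dots,N$:
   - (a) Obtain $\pi_t$ from Leader and play the mixture $(1-p)\pi_t+p\nu$.
   - (b) Update the estimates $\hat w^{1:t}$ and $\hat D_t$ of Section 5.3. They estimate the stage's cumulative loss vector and the cumulative excess loss of $\nu$ over $\pi_0$.
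   - (c) Let $\hat m_t$ be $N$ times the value of Plan$(2\kappa\mu c/N,\ \hat w^{1:t}/N)$. Put $m_t=\max\{\hat m_t,-M\mu\}$.
   - (d) If $\hat m_t\le-M\mu$ or $\hat D_t\ge M\mu$, *abort* the stage. Run Plan$(\mu c/N,\ \hat w^{1:t}/N)$ and start a new epoch with
   $$\mu'=\mu+N\hat m-m_t,\qquad c'=N(\hat Q-\hat V)/\mu',\qquad\pi_0'=\hat\pi.$$
3. Double $n$ and return to step 2.

**Theorem 2.** *Against any adaptive adversary that chooses realizable losses, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}\le M^{241}\sqrt K=\mathrm{poly}\big(d,H,B,\log(K|\mathcal A|/\delta)\big)\sqrt K.$$
*It uses $\mathrm{poly}(M,K,|\mathcal A|)$ real arithmetic operations and feature evaluations.*

**Discussion.** The proof has three main ideas.

- The expectation of the unavailable bonus is controlled by a quadratic form in one unknown admissible vector (Lemma 5). A predictor can be calibrated against all quadratic forms at once.
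- Calibrating that predictor against its own outputs makes most of the relevant predictions nearly admissible individually (Lemma 6). We plan for each prediction separately, so we never need to identify the admissible ones. Only relative accuracy $1/\mathrm{poly}(M)$ is required, and exploration costs $\mathrm{poly}(M)\sqrt K$ episodes.
- Exploration is recomputed only when the credit of $\nu$ or $\pi_0$ grows by a large factor. Credit is nearly monotone and nearly affine in $z(\pi)$, so this happens $O(dH\log K)$ times. The estimation error against each comparator is charged to its credit.

Unlike the method of Cassel and Rosenberg (2024), ours has dedicated exploration phases and does not use softmax updates. The theorem assumes exact realizability.

## 5 Analysis

We state four concentration events $E_1,\dots,E_4$ where they are needed and argue deterministically on their intersection. Appendix A shows that this good event has probability at least $1-\delta$.

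### 5.1 Planning on certified states

Plan uses an accuracy $\varepsilon\ge\tau$, an estimator $\hat T$ of $T$, and a list $\mathcal W$ of *witnesses*. The list starts empty, except that Leader keeps one list throughout a stage. Let
$$\Sigma=(H\varepsilon)^2I+\sum_{\hat v\in\mathcal W}\hat v\hat v^\top.$$
To *submit* a vector $\hat v$ means to append it to $\mathcal W$ if $\hat v^\top\Sigma^{-1}\hat v>1$. The *certified* states are
$$R=\{x:\ |\bar\Delta(x,a)^\top\hat v|>H\varepsilon u(x,a)+\tau\text{ for some }a\text{ and some }\hat v\in\mathcal W\}.$$

Suppose that $|\mathcal W|<M$ and that every submitted $\hat v$ is within $H\varepsilon$ of an admissible $v$. Then all certified states are live. Outside $R$, Cauchy–Schwarz gives $|\bar\Delta^\top\hat v|\le(\bar\Delta^\top\Sigma\bar\Delta)^{1/2}\le\sqrt M(H\varepsilon u+\tau)$. Hence
$$|\bar\Delta^\top v|\le M\varepsilon u\mathbb 1_{\rm live}+M\tau/H\quad\text{outside }R.\tag{2}$$

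Plan$(r,\hat v^0)$ processes $h=H,\dots,1$. Let $\hat v_h$ be the $h$-th block of $\hat v^0+\sum_{t>h}\hat T\hat V_t$, padded with zeros. Submit $\hat v_h$ and define on $\mathcal X_h$
$$\hat Q=r+\mathbb 1_R\bar\Delta^\top\hat v_h,\qquad\hat\pi(x)=\arg\min_a\hat Q(x,a),\qquad\hat V_h(x)=\hat Q(x,\hat\pi(x)).$$
Ties favor the default action and then follow a fixed order. The value $\hat m$, defined in Section 5.3, estimates $m=\mathbb E^{\pi_0}\sum\hat V$. In *evaluation mode*, $\hat\pi$ is prescribed instead of greedy.

**Lemma 3 (Planning).** *Let $r$ vanish at default actions and idle states, and let $|\hat v^0-v^0|\le\varepsilon$ with $v^0$ admissible. Assume that earlier submissions are within $H\varepsilon$ of admissible vectors and that $|\mathcal W|<M$. Suppose $\|\hat V_t\|_\infty\le K$ and $|\hat T\hat V_t-T\hat V_t|\le\varepsilon$ for $t>h$. Then, on layers $h,\dots,H$:*

1. *Certified states are live, and $\hat Q,\hat V$ vanish at idle states.*
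2. *The function $J_t(x)=\mathbb E^{\pi_0}[\sum_{t'\ge t}\hat V_{t'}\mid x_t=x]$ is the value of the contracted run of $\hat\pi$ under a loss*
$$\tilde\ell=r+\bar\Delta^\top v^0-e,\qquad|e|\le M\varepsilon u\mathbb 1_{\rm live}+M\tau/H.$$
3. *If $\hat\pi$ is greedy, then $J\le\hat V\le0$. If $|\tilde\ell|\le b$, or if $\hat\pi$ is greedy and $\tilde\ell\ge-b$, then $|J|\le Hb$ and $|\hat V|\le2Hb$.*

*For $h=1$ and $v=v^0+\sum_tT\hat V_t$, every policy $\pi$ satisfies*
$$\bar{\mathbb E}^\pi\sum(r+\bar\Delta^\top v^0)=m+\bar{\mathbb E}^\pi\sum(\hat Q-\hat V+e),\tag{3}$$
$$\mathbb E^\pi\sum(r+\Delta^\top v^0)=m+\mathbb E^\pi\sum\big(\hat Q-\hat V+e+(\Delta-\bar\Delta)^\top v\big).\tag{4}$$

**Proof.** Use backward induction. By item 1 at later layers, $T\hat V_t$ is defined for $t>h$. The vector $\hat v_h$ is within $H\varepsilon$ of the $h$-th block of $v$, which is admissible. This proves item 1.

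Set $e=\bar\Delta^\top v-\mathbb 1_R\bar\Delta^\top\hat v_h$. Its absolute value is at most $H\varepsilon u$ on $R$, and (2) bounds it elsewhere. Let $\bar P$ be the kernel of the contracted run. By the definition of $T$,
$$\bar\Delta(x,a)^\top(v-v^0)=\bar PJ_{h+1}(x,a)-PJ_{h+1}(x,\pi_0(x)).$$
Since $J_h(x)=\hat V_h(x)+PJ_{h+1}(x,\pi_0(x))$, we obtain
$$\hat Q-\hat V=\tilde\ell+\bar PJ_{h+1}-J_h.$$
The left side vanishes at $\hat\pi$, proving item 2. Item 3 follows from item 2, the relation between $J$ and $\hat V$, and $\hat Q(x,\pi_0(x))=0$. Telescoping the last display gives (3). It gives (4) as well, because $(P-\bar P)J_{h+1}=(\Delta-\bar\Delta)^\top(v-v^0)$. ∎

### 5.2 Exploration

In this subsection, $\Gamma=\sqrt K$, $\varepsilon=M^{-9}$ and $L=20d^{3/2}$. A *batch* consists of $\lceil M^{80}\Gamma\rceil$ fresh episodes.

**Probes.** Probe $i$ consists of a roll-in policy, a layer $h_i$, a randomized action rule on that layer, and a weight $p_i\le1$. Let $\Delta_i(x)$ be the mean of $\Delta$ under its rule. Put $b_i=p_i\mathbb E\Delta_i(x_{h_i})$, with expectation under its roll-in. The probe stores an estimate $\hat b_i$. In the original coordinates, $G=\lambda I+\sum_i\hat b_i\hat b_i^\top$. Initially there are no probes.

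The policy $\nu$ draws a slot $i\in[M]$ uniformly. If probe $i$ exists, it is activated with probability $p_i$, and a uniform sign $\varsigma$ is drawn. The policy follows the roll-in before layer $h_i$. At that layer it uses the probe's rule if $\varsigma=1$ and the default action otherwise. It then follows $\pi_0$. Set $\xi=\varsigma\hat b_i$, so $|\xi|\le1$. If no probe is activated, $\nu$ follows $\pi_0$ throughout and $\xi=0$.

**Tests.** A test takes a roll-in $\pi$, a layer $h$, and a deterministic rule $a(\cdot)$. Divide $\mathcal X_h$ into $2d$ classes by the index and sign of the largest-magnitude coordinate of $\bar\Delta(x,a(x))$. From one batch, compute empirical versions of
$$\zeta_j=\mathbb E^\pi[u(x_h,a(x_h))\mathbb 1_{\text{class }j}],\qquad\gamma=1+\mathbb E^\pi\Big[\sum_{t<h}c(x_t,a_t)+c(x_h,a(x_h))\Big].$$
The test *fires* if $\hat\zeta_j\ge8\sqrt d\,\hat\gamma$ for some $j$. It then adds a probe with roll-in $\pi$ and weight $4\sqrt d/\hat\zeta_j$. The probe's rule is the currently contracted action $a(x)$ on class $j$ and the default elsewhere. This rule is frozen, and $\hat b_i$ is computed from the same batch.

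Event $E_1$ says that every test has $|\hat\zeta_j-\zeta_j|\le(1+\zeta_j)/10$ and $|\hat\gamma-\gamma|\le\gamma/10$, and that every new probe has $|\hat b_i-b_i|\le M^{-39.5}$. Feature norms only decrease as $G$ grows, so the last bound persists.

**Lemma 4 (Probes).** *There are always fewer than $M/2$ probes, $C(\nu)\le2$, and $p_i\mathbb E|\Delta_i|\le5\sqrt d$. A test that does not fire has $\sum_j\zeta_j\le L\gamma$. If $\mathbb E^\pi F-\mathbb E^{\pi_0}F=\langle z(\pi),w\rangle$ for all $\pi$, with $w$ admissible, then*
$$2M\mathbb E^\nu[\xi F]=\sum_i\hat b_ib_i^\top w,\qquad|2M\mathbb E^\nu[\xi F]-w|\le M^{-39}|w|+\tau,\qquad|w|\le4M\mathbb E^\nu|F|+2\tau.\tag{5}$$

**Proof.** A new $\hat b_i$ has a coordinate of magnitude at least $4$, so $\det G$ at least doubles. As $\|\hat b_i\|_2\le2$, Lemma 12 bounds the number of probes by $O(dH^2\log K)<M/2$.

On $E_1$, a new probe satisfies $p_i\gamma\le1$ and $p_i\zeta_j\le5\sqrt d$. The first bound gives $C(\nu)\le2$, since default actions cost nothing. A test that does not fire has $\zeta_j\le10\sqrt d\,\gamma$ for every $j$.

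The feature vectors of the two signs of probe $i$ differ by $b_i/p_i$. This gives the identity in (5). We have $|(I-\sum_i\hat b_i\hat b_i^\top)w|\le\sqrt\lambda\|w\|_2\le\tau$. Since $\sum_i\hat b_i\hat b_i^\top\preceq I$, the matrix $\sum_i\hat b_i(b_i-\hat b_i)^\top$ has operator norm at most $M^{-39}$. Both inequalities follow. ∎

In particular, $\mathbb E^{\pi_0}f\le2\mathbb E^\nu f$ for $f\ge0$.

**The exploration routine.** Define
$$\mathcal A(x)=\{a:u(x,a)\ge2Lc(x,a)\},\qquad u_*(x)=\max\Big\{1,\max_{a\in\mathcal A(x)}u(x,a)\Big\}.$$
The set $\mathcal A(x)$ contains the default action. Let $\bar\Delta_1,\dots,\bar\Delta_d$ be a spanner of $\{\bar\Delta(x,a):a\in\mathcal A(x)\}$, as in Lemma 14, and put
$$Y(x)=\frac{1}{d\,u_*(x)^2}\sum_{j=1}^d\bar\Delta_j\bar\Delta_j^\top.$$
This matrix has trace at most one. A *pass* performs the following steps.

1. For each $h$, test the roll-in $\nu$ with the rule that maximizes $u$ over $\mathcal A(x)$.
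2. For each $h$, run $\nu$ and accept each trajectory with probability $u_*(x_h)/\Gamma$. Collect $n_f=M^{77}$ accepted pairs $(x_h,\xi)$ and apply the forecaster below.
3. For each resulting forecast $q$, run Plan$(2HLc,-q)$. Here $\hat TV$ is the mean of $2M\xi V$ over a new batch from $\nu$. Once $\hat\pi$ is defined on layer $h$, test it at every layer $t\ge h$. The roll-in follows $\nu$ before layer $h$ and the contracted $\hat\pi$ from then on.

Whenever a test fires, a new pass begins. Explore returns after a pass in which no test fires.

The forecaster processes the pairs $(x^j,\xi^j)$ in order and maintains a tensor $S$, initially zero. Let $g(q)$ be the vector defined by
$$\langle y,g(q)\rangle=\langle S,\ y\otimes(1,q)\otimes Y(x^j)\rangle\quad\text{for all }y.$$
Run $72n_f$ steps of online gradient ascent on the unit ball, using gradient $g(q)$ at the current point $q$ (Lemma 13, with bound $3\sqrt{2n_f}$). These iterates are the *forecasts* for sample $j$. Add to $S$ their average of $(\xi^j-q)\otimes(1,q)\otimes Y(x^j)$.

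We analyze the last pass. For the rule in step 1, $c\le u/(2L)$. Lemma 4 therefore gives $\mathbb E^\nu u\le2L+\frac12\mathbb E^\nu u$, and so
$$1\le Z_h:=\mathbb E^\nu u_*(x_h)\le5L.$$
Define the admissible vector
$$w=\sum_hT\big[u_*\mathbb 1_{\rm live}\text{ on }\mathcal X_h\big].$$
By (5), $|w|\le M^2$. Hence $\chi(x):=\mathbb 1_{\rm live}(x)\,w^\top Y(x)w/M^4$ lies in $[0,1]$. The algorithm knows neither $w$ nor $\chi$.

**Lemma 5 (Quadratic domination).** *For every $\pi$,*
$$\bar U(\pi)\le M^3\bar C(\pi)+M^5\max_h\bar{\mathbb E}^\pi[u_*(x_h)\chi(x_h)].$$

**Proof.** By (1),
$$X:=\bar{\mathbb E}^\pi\sum u_*\mathbb 1_{\rm live}\le10HL+\bar{\mathbb E}^\pi\sum\bar\Delta^\top w.$$
At idle states, $\bar\Delta^\top w\le\tau$. At a live state with $a\notin\mathcal A(x)$, it is at most $2LM^2c$. At a live state with $a\in\mathcal A(x)$, the spanner property gives $(\bar\Delta^\top w)^2\le4d^2M^4u_*^2\chi$, so
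$$\bar\Delta^\top w\le\frac{u_*}{2}+\frac{(\bar\Delta^\top w)^2}{2u_*}\le\frac{u_*}{2}+2d^2M^4u_*\chi.$$
Substituting and moving $X/2$ to the left gives
$$X\le20HL+2H\tau+4LM^2(\bar C(\pi)-1)+4d^2M^4\,\bar{\mathbb E}^\pi\sum u_*\chi.$$
Finally, $u\le u_*+2Lc$ implies $\bar U(\pi)\le X+2L(\bar C(\pi)-1)$. ∎

Fix $h$, and let $\operatorname{avg}$ denote the average over its samples and their forecasts. Let $\bar q_j(x)$ be the mean forecast that step $j$ would produce at state $x$. This function is determined before sample $j$ is drawn.

Event $E_2$ says that each sampling step ends within one batch, and that the average of the matrices $\chi(x^j)\xi^j(1,\bar q_j(x^j))^\top$ is within $M^{-38}/4$ of the average of their conditional means, in Frobenius norm.

**Lemma 6 (Forecasts are nearly admissible).** *There is a set of* good *forecasts, each within $\varepsilon$ of an admissible vector $o_q$, such that*
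$$T[u_*\chi\text{ on }\mathcal X_h]=2MZ_h\big(\operatorname{avg}[\chi\mathbb 1_{\rm good}\,o_q]+o'\big),$$
*where $o'$ is admissible and $|o'|\le3\varepsilon$.*

**Proof.** We first show that $\|S\|_F^2\le9j$ after $j$ samples. An increment has squared norm at most $8$. Inductively, $|g(q)|\le3\sqrt{2n_f}$. Lemma 13 then bounds the inner product of the increment with $S$ by $1/2$, whatever $\xi^j$ is. This proves the claim.

Contract $S$ with $ww^\top/M^4$. Since $w^\top Yw\le\tau^2$ at idle states,
$$\big\|\operatorname{avg}[\chi(\xi-q)(1,q)^\top]\big\|_F\le3/\sqrt{n_f}+3\tau^2\le M^{-38}/4.$$
For a scalar $y_0$ and a vector $y$, define on $\mathcal X_h$
$$f_{y_0,y}(x)=u_*(x)\chi(x)\Big(y_0+\frac1{n_f}\sum_j\bar q_j(x)^\top y\Big).$$
This function vanishes at idle states. The averaged conditional mean in $E_2$, applied to $(y_0,y)$, equals $\mathbb E^\nu[\xi f_{y_0,y}]/Z_h$. Also $\mathbb E^\nu|f_{y_0,y}|\le\sqrt2Z_h|(y_0,y)|$. Thus $E_2$ and (5) give, whenever $|(y_0,y)|\le M^{28}$,
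$$\Big|\operatorname{avg}[\chi q(y_0+q^\top y)]-\frac{Tf_{y_0,y}}{2MZ_h}\Big|\le M^{-38}|(y_0,y)|+\tau.\tag{6}$$

Let $\Omega=\operatorname{avg}[\chi qq^\top]$ and $\varrho=M^{-28}$. Set
$$y_q=(\Omega+\varrho I)^{-1}q,\qquad o_q=Tf_{0,y_q}/(2MZ_h).$$
Since $q=\Omega y_q+\varrho y_q$, (6) implies $|q-o_q|\le|\varrho y_q|+\varepsilon/2$. Call $q$ good if $|\varrho y_q|\le\varepsilon/2$. We have
$$\operatorname{avg}[\chi|\varrho y_q|^2]=\varrho^2\operatorname{tr}\big(\Omega(\Omega+\varrho I)^{-2}\big)\le dH\varrho/4\le\varepsilon^3/4.$$
By Markov's inequality, $\operatorname{avg}[\chi\mathbb 1_{\text{not good}}]\le\varepsilon$. Hence $\operatorname{avg}[\chi q]$ is within $2\varepsilon$ of $\operatorname{avg}[\chi\mathbb 1_{\rm good}o_q]$. Applying (6) with $(y_0,y)=(1,0)$ gives $|o'|\le3\varepsilon$. The vector $o'$ is a combination of vectors $Tf$ with total weight at most $2K$, so it is admissible. ∎

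Event $E_3$ concerns step 3. It says that $|\hat TV-2M\mathbb E^\nu[\xi V]|\le M^{-30}$ for each regression whose target satisfies $|V|\le M\Gamma$ and $\mathbb E^\nu|V|\le M$.

**Lemma 7 (Coverage).** *Step 1 of Algorithm 1 uses at most $M^{238}\sqrt K$ episodes. Its output satisfies $C(\nu)\le2$ and*
$$U(\pi)\le M^9C(\pi)\quad\text{for all }\pi\text{ and all contraction levels at most }\sqrt K.$$

**Proof.** Fix a good forecast $q$. We apply Lemma 3 with $v^0=-o_q$ and verify its regression hypothesis by backward induction. On the layers already processed,
$$\tilde\ell\ge2HLc-2u-M\tau/H.$$
Thus $|\hat V_h|\le6H\Gamma$.

Consider the policy that follows $\nu$ and switches to the contracted $\hat\pi$ at layer $h$. Let $a$ be the expected cost of its proposals from layer $h$ onward. None of its tests fired, so each of these layers has $\mathbb E u\le L(2+a)$. Therefore
$$\mathbb E^\nu|\hat V_h|\le-\mathbb E^\nu J_h\le2HL(2+a)-2HLa+M\tau\le4HL+1.$$
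Now $E_3$ and (5) give $|\hat T\hat V_h-T\hat V_h|\le\varepsilon$, which completes the induction.

The case $h=1$ gives $m\ge-4HL-1$. By (3) and $\hat Q\ge\hat V$, every $\pi$ satisfies
$$\langle\bar z(\pi),o_q\rangle\le M\bar C(\pi)+M\varepsilon\bar U(\pi).$$
Admissibility gives $\langle\bar z(\pi),o'\rangle\le3\varepsilon\bar U(\pi)+H\tau$. By (1) and Lemma 6,
$$\bar{\mathbb E}^\pi[u_*(x_h)\chi(x_h)]\le10L+10ML\big(M\bar C(\pi)+(M+3)\varepsilon\bar U(\pi)+H\tau\big)\le M^3\bar C(\pi)+M^{-6}\bar U(\pi).$$
Substituting in Lemma 5 and rearranging yields $\bar U(\pi)\le3M^8\bar C(\pi)$.

It remains to remove the contraction. Take a Markov $\pi$, and let $\pi'$ use $\pi$ at live states and $\pi_0$ at idle states. Both $c$ and $u\mathbb 1_{\rm live}$ are at most $\sqrt K$ and vanish at idle states. Lemma 1 for $\pi'$ and the performance difference identity give $U(\pi)\le U(\pi')+1$ and $C(\pi')\le C(\pi)+1$.

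Let $\pi''$ follow $\pi'$ up to and including its first proposal with $|\Delta|\ge\Gamma$, and then follow $\pi_0$. Up to that proposal, contracted and ordinary runs have the same law. The proposal is made at a live state and contributes $\Gamma$, while each later step can contribute at most $\Gamma$. Hence $U(\pi')\le H\bar U(\pi'')$ and $\bar C(\pi'')\le C(\pi')$. This proves coverage at level $\sqrt K$. Lowering the level only decreases $U$.

There are at most $M$ passes. Each has $72Hn_f^2$ forecasts, and each forecast uses at most $2H^2$ batches. The episode bound follows. ∎

### 5.3 Learning within a stage

Index the episodes of a stage by $t\le N=2M^4n$. Set
$$\Gamma=\sqrt n/M^8,\qquad\varepsilon=M^5/\sqrt n,\qquad W=M^{13},\qquad s=MW/\Gamma.$$
Since $M^4\sqrt K\le n\le K$, we have $1\le\Gamma\le\sqrt K$. Put $w^{1:t}=\sum_{k\le t}w^k$ and $D_t(\pi)=\langle z(\pi),w^{1:t}\rangle$.

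**Estimators.** Let $\mathbb E_n$ average over the stage's $n$ stored trajectories. Define
$$\tilde b_i=M\mathbb E_n[\mathbb 1_{i\text{ activated}}\Delta_i(x_{h_i})],\qquad A=I+\sum_i\hat b_i(\tilde b_i-\hat b_i)^\top.$$
Plan now uses
$$\hat TV=2MA^{-1}\mathbb E_n[\xi V],\qquad\hat m=2\,\mathbb E_n\Big[\mathbb 1_{\text{slot}>M/2}\sum\hat V\Big].$$
Let $I_t$ indicate that episode $t$ uses $\nu$. Set
$$\hat w^t=\frac{2MI_t}{p}A^{-1}\xi^tF^t,\qquad\hat w^{1:t}=\sum_{k\le t}\hat w^k,\qquad\hat D_t=\sum_{k\le t}\frac{I_k}{p}(1-2\cdot\mathbb 1_{\text{slot}>M/2})F^k.$$

**The leader.** Leader maintains a point $y\in\mathbb R^{dH}$, initially zero. Whenever its witness list grows, it resets $y=0$ and restarts the current computation. To choose $\pi_t$, it runs $K$ steps of online gradient ascent over $\|g\|_2\le1$, in the original coordinates and with gradient bound $MW$. Each step is as follows.

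1. Run Plan$\big((\bar\Delta^\top g+u/\Gamma)\mathbb 1_R,\ 0\big)$, obtaining $\hat\pi$ and $\hat m$.
2. If $\hat m>\langle g,y\rangle+2s$, project $y$ in the norm $|\cdot|$ onto $\{z:\langle g,z\rangle\ge\hat m-s\}$. Restart the $K$ steps.
3. Otherwise, estimate each original coordinate $j$ of $\bar z(\hat\pi)$ by evaluating $\hat\pi$ with Plan$(\bar\Delta_{(j)}\mathbb 1_R,0)$. Call the estimate $\hat z$, and use the gradient $\hat z-y$.

The policy $\pi_t$ is the uniform mixture of the contracted runs of these $K$ policies. Let $y_t$ be the final point. After the episode, set $y=y_t-\hat w^t/\sqrt n$, and reset it to zero if $|y|>2W$. Then submit every block of $\hat w^{1:t}/N$.

Event $E_4$ says the following about every stage.

- $\|A-I\|_{\rm op}\le1/2$. In particular, $|\hat w^t|\le M^6$.
- For every $\hat V_h$ arising in Plan that vanishes at idle states and is bounded by $M$, the estimates of $T\hat V_h$ and $\mathbb E^{\pi_0}\hat V_h$ have error at most $\varepsilon$.
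- For all $t$,
$$|\hat w^{1:t}-w^{1:t}|\le N\varepsilon,\qquad|\hat D_t-D_t(\nu)|\le N\varepsilon,\qquad\Big|\sum_{k\le t}\langle y_k,\hat w^k-w^k\rangle\Big|\le2WN\varepsilon.$$
- A completed stage uses $\nu$ at least $n$ times, so the next stage has enough data.

**Lemma 8 (Planning in a stage).** *Every witness list has size less than $M$, and (2) holds. Every completed call of Plan satisfies, for all $\pi$,*
$$\Big|\bar{\mathbb E}^\pi\sum(r+\bar\Delta^\top v^0-\hat Q+\hat V)-\hat m\Big|\le\frac{1+\bar U(\pi)}{M\Gamma},\tag{7}$$
$$\Big|\mathbb E^\pi\sum(r+\Delta^\top v^0-\hat Q+\hat V)-\hat m\Big|\le\frac{10H^2(1+U(\pi))}{\Gamma}.\tag{8}$$
*Here $v^0=0$ in Leader's calls and $v^0=w^{1:t}/N$ in the other calls.*

**Proof.** Induct over submissions. The error bound in Lemma 3 gives $|e|\le1$. Leader's calls have $|r|\le3$, and the other calls are greedy with $r\ge0$. Thus item 3 of Lemma 3 applies with $b=4H$. It gives $|\hat V|\le8H^2$ and $|\Delta^\top v|\le9H^2$. Event $E_4$ then supplies the next regression bound.

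By (5), submitted vectors have norm at most $K$. Each new witness at least doubles $\det\Sigma$, so Lemma 12 gives $|\mathcal W|=O(dH\log K)<M$.

Finally, $|\hat m-m|\le H\varepsilon$, $\varepsilon=1/(M^3\Gamma)$, and
$$|(\Delta-\bar\Delta)^\top v|\le9H^2u\mathbb 1_{\rm live}/\Gamma+\tau.$$
Equations (3) and (4) now give the claims. ∎

**Lemma 9 (Leader).** *For every $t$ and every $\pi$ with $U(\pi)\le W$,*
$$\sum_{k\le t}(V^{k,\pi_k}-V^{k,\pi})\le M^{28}\sqrt K.$$
*Within an episode, at most $K$ projections occur between changes of $\mathcal W$.*

**Proof.** Put $z_R=\mathbb E^\pi\sum\bar\Delta\mathbb 1_R$, so $|z_R|\le W$. By (8), step 1 always gives $\hat m\le\langle g,z_R\rangle+s$. Each halfspace in step 2 therefore contains $z_R$. Taking $\pi=\pi_0$ shows that it also contains zero.

In the original coordinates, $G\preceq3MI$. Each projection thus decreases $|y|^2$ by at least $s^2/(3M)$. There are at most $12MW^2/s^2\le K$ projections.

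*The played policy realizes $y_k$.* In step 3, write $z=\bar z(\hat\pi)$ and $\bar U=\bar U(\hat\pi)$. The policy $\hat\pi$ uses default actions outside $R$. So (7) gives
$$\langle g,z\rangle+\frac{\bar U}{\Gamma}\le\hat m+\frac{1+\bar U}{4\Gamma},\qquad\|\hat z-z\|_2\le\frac{1+\bar U}{4\Gamma}.$$
Since step 2 made no projection, these imply $\langle g,\hat z-y_k\rangle+\|\hat z-z\|_2\le3s$. They also confirm $\|\hat z-y_k\|_2\le MW$, because $\bar U\le H\Gamma$. The average regret of the inner ascent is at most $MW/\sqrt K\le s$. Consequently,
$$\|z(\pi_k)-y_k\|_2\le4s.\tag{9}$$

*Gradient descent.* Divide time into at most $M$ intervals on which $\mathcal W$ is constant. Each starts from $y=0$. Within an interval, neither projections nor resets increase the distance to $z_R$. For resets, this follows from $|y|>2W\ge2|z_R|$. Telescoping squared distances gives
$$\sum_{k\le t}\langle y_k-z_R,\hat w^k\rangle\le\frac{MW^2\sqrt n}{2}+\frac{NM^{12}}{2\sqrt n}\le M^{27}\sqrt n,$$
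where $z_R$ is the vector for the interval containing $k$.

Three further terms arise.

- Replacing $\hat w^k$ by $w^k$ costs at most $2(M+1)WN\varepsilon$, by $E_4$.
- Replacing $y_k$ by $z(\pi_k)$ costs at most $4sB\sqrt H\,N$, by (9).
- Replacing $z_R$ by $z(\pi)$ costs at most $N(HW/\Gamma+H\tau)$ for the contraction, plus the contribution of uncertified states. On an interval $[t_1,t_2]$, the estimates of $w^{1:t_1-1}/N$ and $w^{1:t_2-1}/N$ have already been submitted, unless they are zero. By (2), this contribution is at most $2NM\varepsilon(1+W)+H^2$ per interval.

Each of the three totals is at most $M^{27}\sqrt n$. Equation (1) concludes the proof. ∎

### 5.4 Regret bound

**Lemma 10 (One stage).** *Suppose $\mu\ge\sigma/2$. At every time $t$ of a stage, including its last, the regret accumulated in the stage against any $\pi$ is at most*
$$4\kappa\mu-(D_t(\pi)-m_t),\qquad\text{and}\qquad D_t(\pi)-m_t\ge-4\kappa\Phi(\pi).$$
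*If the stage aborts, the new credit satisfies*
$$|\Phi'(\pi)-\Phi(\pi)-D_t(\pi)+m_t|\le\kappa\Phi(\pi),\tag{10}$$
*and $D_t(\pi)-m_t\ge(M-1)\mu$ for some $\pi\in\{\pi_0,\nu\}$.*

**Proof.** By Lemma 7, $N$ times the right side of (8) is at most $M^{22}\sqrt K\,C(\pi)\le\kappa\Phi(\pi)$. Applied to step 2(d), this proves (10). Applied to step 2(c), whose greedy policy we denote by $\pi^\circ$, it gives
$$D_t(\pi)\ge\hat m_t-3\kappa\Phi(\pi),\qquad D_t(\pi^\circ)\le\hat m_t+2\kappa\mu-\kappa\Phi(\pi^\circ).\tag{11}$$
Note that $\hat m_t\le0$, and that $H$ and $N\varepsilon$ are at most $\kappa\mu$.

The stage did not abort at time $t-1$, and one episode changes $D_t$ by at most $H$. Hence
$$D_t(\pi)\ge-M\mu-4\kappa\Phi(\pi),\qquad D_t(\nu)\le(M+2\kappa)\mu.$$
For $t=1$, use $D_0=0$. Together with (11), this proves the lower bound on $D_t(\pi)-m_t$.

Let $\pi'$ follow $\pi^\circ$ with probability $\min\{1,M^3\mu/\Phi(\pi^\circ)\}$, and $\pi_0$ otherwise. Then $C(\pi')\le M^3+1$, so $U(\pi')\le W$. If that probability is one, (11) gives $D_t(\pi')\le\hat m_t+2\kappa\mu$. Otherwise it gives $D_t(\pi')\le2\kappa\mu-M\mu$. In both cases, Lemma 9 bounds the leader's cumulative excess loss over $\pi_0$ by $m_t+3\kappa\mu$. The agent's excess loss is therefore at most
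$$(1-p)(m_t+3\kappa\mu)+p(M+2\kappa)\mu\le m_t+4\kappa\mu.$$
Subtracting $D_t(\pi)$ proves the regret claim.

For the last claim, take $\pi_0$ if $\hat m_t\le-M\mu$. Otherwise take $\nu$ and use $E_4$. ∎

**Proof of Theorem 2.** Let $\Phi_e$ be the credit in epoch $e$. For an aborted stage ending that epoch, let $D^e$ and $m^e$ be the final values of $D_t$ and $m_t$. Define
$$\Psi_e(\pi)=\sigma+\sum_{e'<e}(D^{e'}(\pi)-m^{e'}).$$

*The invariants hold for $e\le M$.* Lemma 10 gives $\Phi_{e+1}\ge(1-5\kappa)\Phi_e$. Thus $\Phi_{e'}\le2\Phi_e$ for $e'\le e$, and $\mu=\min_\pi\Phi_e(\pi)\ge\sigma/2$. By (10),
$$|\Psi_e-\Phi_e|\le2\kappa M\Phi_e\le\Phi_e/2.\tag{12}$$
The new cost vanishes at idle states by Lemma 3, and at the new default actions by construction. The bounds in the proof of Lemma 8 show that an update increases $\mu c$ by at most $MN\le2M^5K$. Hence $c\le\sqrt K$ throughout.

*There are fewer than $M$ epochs.* Let $z_1(\pi)$ be the feature vector relative to the first default policy. By (1), $\Psi_e(\pi)=\langle a_e,(1,z_1(\pi))\rangle$ for some $a_e$ with $\|a_e\|_2\le K^3$. Put $\Lambda_e=I+\sum_{e'\le e}a_{e'}a_{e'}^\top$.

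At an abort, take the policy $\pi$ from the last claim of Lemma 10. It has $\Phi_e(\pi)\le2\mu$. Therefore $0\le\Psi_{e'}(\pi)\le6\mu$ for all $e'\le e$, whereas $\Psi_{e+1}(\pi)\ge(M-1)\mu$. Cauchy–Schwarz gives
$$\|a_{e+1}\|_{\Lambda_e^{-1}}^2\ge\frac{(M-1)^2\mu^2}{1+4H+36M\mu^2}\ge1.$$
By Lemma 12, there are $O(dH\log K)$ aborts, which is less than $M-1$.

*Summing the stages.* Let $E$ be the last epoch. There are at most $M(1+\log_2K)\le M^2/32$ stages. Use the first bound of Lemma 10 for aborted stages, and both bounds for the others. The total regret of the stages against any $\pi$ is at most
$$\frac{M^2}{32}\cdot16\kappa\Phi_E(\pi)-(\Psi_E(\pi)-\sigma)\le\sigma,$$
where the inequality is (12). The remaining episodes contribute at most $HM\cdot M^{238}\sqrt K$ by Lemma 7. This proves the regret bound. The running time is checked in Appendix A. ∎

## A Remaining analysis

**Proof of Lemma 1.** Let $\Theta_h$ contain every vector of norm at most $B$ that represents $Q_h^{\ell,\pi}$ for some realizable $\ell$ and Markov $\pi$. Put $\gamma_h=K^{-6(H+1-h)}$. Call $x\in\mathcal X_h$ live if
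$$\sup_{\theta\in\Theta_h}\max_{a,a'}(\phi(x,a)-\phi(x,a'))^\top\theta\ge\gamma_h,$$
and idle otherwise. The claim for action-value functions is immediate.

For the second claim, take a spanner $\theta^1,\dots,\theta^d$ of $\Theta_h$, with corresponding losses and policies $(\ell^{(j)},\pi^{(j)})$. At each live $x$, choose $j(x),a(x),a'(x)$ such that
$$g(x):=(\phi(x,a(x))-\phi(x,a'(x)))^\top\theta^{j(x)}\ge\gamma_h/(2d).$$
Write $f(x)=(2d/\gamma_h)\beta(x)g(x)$, where $|\beta(x)|\le1$.

Define $\pi^{j,+}$ and $\pi^{j,-}$ to follow $\pi$ before layer $h$ and $\pi^{(j)}$ after it. At live states of layer $h$ with $j(x)=j$, they play $a(x)$ with probability $(1\pm\beta(x))/2$ and $a'(x)$ otherwise. They agree elsewhere. Under $\ell^{(j)}$, their layer-$h$ values differ by $\beta g$ on these states and by zero elsewhere. Thus
$$\mathbb E^\pi[f(x_h)\mid x_t=\cdot,a_t=\cdot]=\frac{2d}{\gamma_h}\sum_{j=1}^d\Big(Q_t^{\ell^{(j)},\pi^{j,+}}-Q_t^{\ell^{(j)},\pi^{j,-}}\Big).$$
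This function is linear, with parameter norm at most $4d^2B/\gamma_h\le K^{6H+1}$. Its variation at an idle state is at most $4d^2\gamma_t/\gamma_h\le K^{-5}$. ∎

**Running time.** Each epoch defines its cost and default policy from the previous ones and polynomially many stored vectors. They can be evaluated at a state by one pass through the epochs. Each probe refers only to earlier probes, so $\nu$ can be executed in polynomial time. Plan evaluates its functions only on sampled states.

Lemmas 4, 7, 8 and 9 and the epoch bound limit every loop polynomially. If one of these limits or invariants fails, the agent plays a fixed policy thereafter. This never happens on the good event. We count comparisons and square roots as arithmetic operations.

### A.1 Proof of the good event

**Lemma 11.** *Events $E_1,\dots,E_4$ hold together with probability at least $1-\delta$.*

**Proof.** We bound each failure conditionally on the past, assuming no earlier failure. There are $K^{O(1)}$ applications, and each is given failure probability $\delta/K^{O(1)}$. All logarithmic factors are therefore $O(\iota)$.

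*Event $E_1$.* The scalar variables lie in $[0,(H+1)\Gamma]$, so their second moments are at most $(H+1)\Gamma$ times their means. Lemma 15(a) gives the stated accuracy. The feature vector restricted to class $j$ has norm at most $\Gamma$ and second moment at most $\Gamma\zeta_j$. Its empirical mean has error $O(M^{-40}\sqrt{(1+\zeta_j)\iota})$. Multiplying by $p_i\le1$ and using $p_i\zeta_j\le5\sqrt d$ gives error at most $M^{-39.5}$.

*Event $E_2$.* The acceptance probability is at least $1/\Gamma$, so one batch suffices by Lemma 15(a). Accepted trajectories are independent, with density $u_*(x_h)/Z_h$ relative to $\nu$. The function $\chi$ is fixed before sampling, and $\bar q_j$ is predictable. The matrices have norm at most $\sqrt2$. Their average deviation is $O(\sqrt{\iota/n_f})\le M^{-38}/4$.

*Event $E_3$.* The target is fixed before its batch is drawn, and $\mathbb E^\nu|\xi V|^2\le M^2\Gamma$. Lemma 15(a) gives error $O(M^{-38}\sqrt\iota)\le M^{-30}$.

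*Event $E_4$.* Conditionally on the output of Explore, the stored trajectories are independent draws from $\nu$. By Lemma 4, the summands of $\tilde b_i$ have norm at most $M\sqrt K$ and second moment at most $5M\sqrt{dK}$. Since $n\ge M^4\sqrt K$, we get $|\tilde b_i-b_i|\le1/M$. Hence $\|A-I\|_{\rm op}\le M^{-1/2}+M^{-39}\le1/2$.

Apply Lemma 15(b) to linear functions. Uniformly over $w$ with $|\Delta^\top w|\le b$ everywhere, it gives $|(\tilde b_i-b_i)^\top w|\le M^{3/2}b/\sqrt n$. If $w$ is also admissible, then
$$\Big|\sum_i\hat b_ib_i^\top w-Aw\Big|\le M^2b/\sqrt n+\tau.\tag{13}$$

Every $\hat V_h$ in a stage evaluates one function of the form
$$\beta c+\mathbb 1_R(\bar\Delta^\top v+\beta'u)$$
at the minimizing action of another such function. The functions $c,\bar\Delta,u$ are fixed independently of the stored data, and $R$ is specified by fewer than $M$ witnesses. This class has $O(dM)$ real parameters. Comparing a value with a threshold takes $O(M|\mathcal A|^2)$ linear inequalities in those parameters. The same is true after multiplying by a fixed function of the trajectory.

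Lemma 15(b) therefore gives uniform deviation at most $M^2/\sqrt n$ for members bounded by $M$, multiplied by either $\varsigma\mathbb 1_{i\text{ activated}}$ or $\mathbb 1_{\text{slot}>M/2}$. This controls the estimate of $\mathbb E^{\pi_0}\hat V_h$. With (5) and (13), it also gives
$$|\hat T\hat V_h-T\hat V_h|\le(4M^{7/2}+4M^3)/\sqrt n+2\tau\le\varepsilon.$$

By (5) and (13), the conditional bias of $\hat w^k$ is at most $M^4/\sqrt n$. This bound is uniform over realizable losses, so it allows an adaptive adversary. Lemma 15(a) bounds the martingale part of every prefix sum by $O(M^6\sqrt{N\iota})\le N\varepsilon/2$. The point $y_k$ is predictable and has norm at most $2W$, so the same argument handles $\sum_k\langle y_k,\hat w^k-w^k\rangle$.

The increments of $\hat D_t$ are conditionally unbiased and bounded by $H/p$, which gives its bound. Finally, a complete stage uses $\nu$ a binomial number of times with mean $2n$, so it uses $\nu$ at least $n$ times with the required probability. ∎

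## B Technical tools

**Lemma 12 (Determinant potential).** *Let $\Lambda_j=\lambda'I+\sum_{i\le j}v_iv_i^\top$ in dimension $D$, with $\|v_i\|_2\le b$. If $\|v_j\|_{\Lambda_{j-1}^{-1}}\ge1$ for $k$ of the indices $j\le J$, then $k\le D\log_2(1+Jb^2/\lambda')$.*

**Proof.** Each such update at least doubles the determinant, and the final eigenvalues are at most $\lambda'+Jb^2$. ∎

**Lemma 13 (Online gradient ascent).** *Start at $q_1=0$, and let $q_{j+1}$ be the projection of $q_j+g_j/(b\sqrt J)$ onto the Euclidean unit ball. If $\|g_j\|_2\le b$, then every $q$ in the ball satisfies*
$$\frac1J\sum_{j\le J}\langle q-q_j,g_j\rangle\le\frac b{\sqrt J}.$$

**Proof.** Expand the squared distance to $q$ and telescope. ∎

**Lemma 14 (Spanners; Awerbuch and Kleinberg, 2008).** *Every nonempty bounded subset of $\mathbb R^d$ contains $d$ vectors, possibly repeated, that represent each of its elements with coefficients in $[-2,2]$. For a finite set, they can be found with polynomially many arithmetic operations.*

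**Lemma 15 (Concentration).** *Each statement holds with probability at least $1-\delta'$, with absolute implied constants.*

*(a) (Pinelis, 1994.) Suppose Euclidean-valued martingale differences have norm at most $b$, and their conditional second moments sum to at most $v$. Then all partial sums have norm*
$$O\big(\sqrt{v\log(2/\delta')}+b\log(2/\delta')\big).$$

*(b) (Goldberg and Jerrum, 1995; Li et al., 2001.) Consider functions bounded by $b$ and indexed by $k$ real parameters. Suppose that, for each input and threshold, comparison with the threshold is a Boolean combination of at most $q$ linear inequalities in the parameters. Then averages over $n$ independent, identically distributed samples deviate from their means, uniformly over the class, by*
$$O\Big(b\sqrt{\big(k\log(2q)+\log(2/\delta')\big)/n}\Big).$$
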